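# Component-wise multi-penalty regularization under a one-sided link condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-penalty scheme of Naumova and Pereverzyev for a linear ill-posed equation $Ax=y$ in Hilbert spaces, in which the approximation $u+v$ is penalized by $\alpha\|u\|^2+\beta\|Bv\|^2$. Assuming only the lower link inequality $\|B^{-s}x\|\le\|Ax\|$, we prove the rate $\delta^{\mu/(\mu+s)}$ in the noise level $\delta$ for solutions in $\mathcal D(B^\mu)$ throughout the range $0<\mu\le s+2$. For $s<\mu<1$ there are problems on which the scheme thereby beats both single-penalty methods by a power of $\delta$, however their parameters are chosen. An a posteriori rule that uses $\delta$, but no information about the link or the smoothness, attains the same rates. Without any link, it retains the Tikhonov–Phillips rates down to the level $L(\delta)\sqrt\delta$, where $L(\delta)$ tends to infinity arbitrarily slowly. Examples show that no method can remove this last restriction for all pairs $A,B$.

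## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $A:X\to Y$ be a bounded injective linear operator with non-closed range. We want to recover the solution $x^\dagger$ of

$$Ax=y \tag{1}$$

from data

$$y_\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta,\quad \delta\in(0,1). \tag{2}$$

Throughout, $B$ is an unbounded self-adjoint operator in $X$ with $B\ge b_0I$, $b_0>0$.

Two classical methods for this task are special cases of the minimization of

$$\Psi(\alpha,\beta;x)=\|Ax-y_\delta\|^2+\alpha\|x\|^2+\beta\|Bx\|^2. \tag{3}$$

The choice $\beta=0$ is Tikhonov–Phillips (TP) regularization. It is order optimal [12] under the source condition

$$x^\dagger=\varphi(A^*A)g,\qquad\|g\|\le R, \tag{4}$$

where $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $t/\varphi(t)$ is non-decreasing. The choice $\alpha=0$ is Tikhonov regularization in the Hilbert scale generated by $B$. Natterer [15] showed that it has the accuracy $O(\delta^{\mu/(\mu+s)})$ for $x^\dagger\in\mathcal D(B^\mu)$, $0<\mu\le s+2$, under the link condition

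$$\|B^{-s}x\|\le\|Ax\|\le b\|B^{-s}x\|,\qquad x\in X, \tag{5}$$

with $s>0$ and $b\ge1$. More general links are treated in [14].

Since (5) may be false or hard to check, Naumova and Pereverzyev [16] proposed the multi-penalty (MP) functional

$$\Phi(\alpha,\beta;u,v)=\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2. \tag{6}$$

The approximation $x^\delta_{\alpha,\beta}$ is the sum of the two minimizing components. They proved that it has a *compensatory property*. For $\beta>1$ it obeys the TP error bound [16, theorem 1]. For $\alpha>1$ in a bounded interval it obeys the Hilbert scale bound, provided that (5) holds and $Bx^\dagger$ satisfies a source condition [16, theorem 2]. For power-type smoothness, the second result corresponds to $1<\mu\le s+2$.

In both results one parameter is large, so that the scheme imitates a single-penalty method, and the user must decide which one. Parameter choice rules for multi-penalty schemes have been developed, for example, in [5, 11]. We ask whether (6) can do more than imitate, and how far the decision can be left to the data.

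The natural setting for these questions is the one-sided link condition

$$\|B^{-s}x\|\le\|Ax\|,\qquad x\in X. \tag{7}$$

Under (7), the rate $\delta^{\mu/(\mu+s)}$ is known for TP regularization when $\mu\le s$ (see [2]), and for Tikhonov regularization when $1\le\mu\le s+2$ (see Egger and Hofmann [4]). The proof of [16, theorem 2] also uses only the left half of (5), but it needs $x^\dagger\in\mathcal D(B)$. In the oversmoothing case $\mu<1$, the order-optimal results known to us for the penalty $\|Bx\|^2$ use both halves of (5). This applies to [15], to its nonlinear and Banach space extensions [6, 7, 8, 13], and to the recent statistical results [1]. Replacing $B$ by $B^\mu$ avoids the difficulty, but requires knowledge of $\mu$.

Our main result, theorem 2, shows that (6) with a fixed $B$ covers the whole range under (7) alone. If $\|B^\mu x^\dagger\|\le R$ with $0<\mu\le s+2$, then for small $\delta$

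$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le2\sqrt2\,R^{\frac s{\mu+s}}\delta^{\frac\mu{\mu+s}},\qquad \alpha=(\delta/R)^{\frac{2s}{\mu+s}},\quad\beta=\alpha^{\frac{s+1}s}. \tag{8}$$

The theorem allows general link and smoothness functions, and it contains [16, theorem 2].

In section 2 we also give an a posteriori rule that attains the order (8) without knowing $s$, $\mu$, $R$ or whether (7) holds, and we extend the a priori bound to nonlinear equations. Section 3 contains two examples. The first shows that for $s<\mu<1$ the order (8) can be out of reach of the entire family (3). The second shows that, even under (5), it can be impossible to attain the best rates of the two theorems of [16] by one and the same method.

## 2. Convergence rates for multi-penalty regularization with two small parameters

We first eliminate the splitting. Reductions of this kind are familiar in multi-penalty regularization; see, e.g., [9]. Put

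$$q_{\alpha,\beta}(t)=\Big(\frac1\alpha+\frac1{\beta t^2}\Big)^{-1},\qquad P=q_{\alpha,\beta}(B),\qquad H=A^*A+P.$$

We admit $\beta=\infty$, which means $v=0$ and $P=\alpha I$. Since

$$\tfrac12\min\{\alpha,\beta t^2\}\le q_{\alpha,\beta}(t)\le\min\{\alpha,\beta t^2\}, \tag{9}$$

the operators $P$ and $H$ are bounded and boundedly invertible. Completing the square gives

$$\min_{u+v=x}\big(\alpha\|u\|^2+\beta\|Bv\|^2\big)=\langle Px,x\rangle,\qquad x\in X, \tag{10}$$

with the minimum attained at $v=\alpha(\alpha I+\beta B^2)^{-1}x$. Hence $x^\delta_{\alpha,\beta}=H^{-1}A^*y_\delta$ and

$$x^\dagger-x^\delta_{\alpha,\beta}=H^{-1}Px^\dagger-H^{-1}A^*\xi. \tag{11}$$

The penalty (10) is a multiple of the squared quadratic $K$-functional of the pair $(X,\mathcal D(B))$. Miller and Hohage [13] use $K$-functionals to analyse oversmoothing, whereas in (6) the $K$-functional is itself the penalty.

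We need two elementary facts. First, $\|H^{-1/2}A^*\|\le1$, because $A^*A\le H$. Second, inversion reverses the order of positive invertible operators, so that

$$G_1\le G_2\quad\Longrightarrow\quad\|G_2^{-1/2}x\|\le\|G_1^{-1/2}x\|,\qquad x\in X. \tag{12}$$

The use of operator monotonicity with one-sided links follows [2].

**Remark 1.** For the TP approximation $x^\delta_\alpha$ we have $x^\delta_{\alpha,\beta}-x^\delta_\alpha=H^{-1}(\alpha I-P)x^\delta_\alpha$. As $q_{\alpha,\beta}(b_0)I\le P\le\alpha I$, it follows that

$$\|x^\delta_{\alpha,\beta}-x^\delta_\alpha\|\le\frac{\alpha}{\beta b_0^2}\,\|x^\delta_\alpha\|.$$

Thus, under (4), the bound $O(\varphi(\alpha)+\delta/\sqrt\alpha)$ of [16, theorem 1] holds whenever $\alpha/\beta=O(\varphi(\alpha))$.

### 2.1. Error bound under a one-sided link condition

A *decay function* is a continuous, strictly decreasing function $[b_0,\infty)\to(0,\infty)$ that tends to zero at infinity. For a decay function $\rho$, we generalize (7) to

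$$\|\rho(B)x\|\le\|Ax\|,\qquad x\in X. \tag{13}$$

We begin by determining, up to a factor of 4, what (13) guarantees for a given solution and given parameters.

**Theorem 1.** *Let $x^\dagger\in X$ and $\alpha,\beta>0$, and put*

$$G=\rho(B)^2+P,\qquad E=\|G^{-1/2}\|\,\big(\delta+\|G^{-1/2}Px^\dagger\|\big).$$

*If (13) holds, then $\|x^\dagger-x^\delta_{\alpha,\beta}\|\le E$. Conversely, the supremum of this error over all $\|\xi\|\le\delta$ and all bounded injective $A:X\to X$ with non-closed range satisfying (13) is at least $E/4$.*

**Proof.** Condition (13) means that $G\le H$. By (11) and (12),

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le\|H^{-1/2}\|\big(\|H^{-1/2}Px^\dagger\|+\delta\big)\le E.$$

For the converse, write $f=G^{-1/2}Px^\dagger$. Using both $\xi$ and $-\xi$ in (11), we see that for each $A$ the supremum over $\xi$ is at least $\max\{\|H^{-1}Px^\dagger\|,\delta\|H^{-1}A^*\|\}$. We choose positive operators $A$ that make these two terms large in turn.

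Let $\Pi_T$ be the spectral projection of $B$ for $[b_0,T]$, and let $A^2=\rho(B)^2+G\Pi_T$. All operators involved are functions of $B$. On the range of $\Pi_T$ we have $H=2G$ and $A\ge G^{1/2}$. Therefore

$$\|H^{-1}A^*\|\ge\tfrac12\|G^{-1/2}\Pi_T\|\longrightarrow\tfrac12\|G^{-1/2}\|\qquad(T\to\infty).$$

Next take a unit vector $h$. After changing its sign if necessary,

$$\|G^{-1/2}(f+\|f\|h)\|\ge\|f\|\,\|G^{-1/2}h\|.$$

Let $\Pi$ be the orthogonal projection onto the span of $f-\|f\|h$. This vector is orthogonal to $f+\|f\|h$, so $(I-\Pi)f=\frac12(f+\|f\|h)$. For $A^2=\rho(B)^2+MG^{1/2}\Pi G^{1/2}$ with $M>0$, we obtain

$$H^{-1}Px^\dagger=G^{-1/2}(I+M\Pi)^{-1}f\longrightarrow\tfrac12G^{-1/2}(f+\|f\|h)\qquad(M\to\infty).$$

All these operators $A$ satisfy (13) and are therefore injective. Their ranges are not closed. Indeed, for every large $T'$ the spectral subspace of $B$ for $[T',\infty)$ is infinite dimensional, so it contains a unit vector $x$ with $\|Ax\|=\|\rho(B)x\|\le\rho(T')$.

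Taking the supremum over $h$, we conclude that the worst-case error is at least $\frac12\|G^{-1/2}\|\max\{\delta,\|f\|\}\ge E/4$. □

Smoothness will be measured as follows.

**Assumption 1.** *We have $x^\dagger=\chi(B)g$ with $\|g\|\le R$, where $\chi$ is a decay function and $t^2\chi(t)/\rho(t)$ is non-decreasing.*

This does not require $x^\dagger\in\mathcal D(B)$. For $\rho(t)=t^{-s}$ and $\chi(t)=t^{-\mu}$, the monotonicity requirement is $\mu\le s+2$. For $\delta\le R\chi(b_0)\rho(b_0)$ we define $\lambda_\delta$ by

$$R\chi(\lambda_\delta)\rho(\lambda_\delta)=\delta.$$

**Theorem 2.** *Let (13) hold, and let $\lambda\ge b_0$, $\beta=\rho(\lambda)^2/\lambda^2$ and $\alpha\ge\rho(\lambda)^2$. Then, for every $x^\dagger\in X$,*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le E\le\sqrt2\Big(\frac\delta{\rho(\lambda)}+\|w(B)x^\dagger\|\Big),\qquad w(t)=\min\Big\{\frac{t^2\rho(\lambda)}{\lambda^2\rho(t)},\ \frac t\lambda,\ \frac{\sqrt\alpha}{\rho(\lambda)}\Big\}. \tag{14}$$

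*If, in addition, assumption 1 holds, $\lambda=\lambda_\delta$ and $\alpha=\rho(\lambda_\delta)^2$, then*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le E\le2\sqrt2\,R\chi(\lambda_\delta). \tag{15}$$

*In particular, (8) holds under (7) whenever $\|B^\mu x^\dagger\|\le R$, $0<\mu\le s+2$ and $\delta\le Rb_0^{-\mu-s}$.*

**Proof.** Write $q=q_{\alpha,\beta}$. For $t\le\lambda$ we have $\rho(t)^2\ge\rho(\lambda)^2$. For $t\ge\lambda$, (9) gives $q(t)\ge\rho(\lambda)^2/2$. Hence $\|G^{-1/2}\|\le\sqrt2/\rho(\lambda)$. Again by (9),

$$\frac{q(t)}{\sqrt{\rho(t)^2+q(t)}}\le\min\Big\{\frac{q(t)}{\rho(t)},\sqrt{q(t)}\Big\}\le\min\Big\{\frac{\beta t^2}{\rho(t)},\sqrt\beta\,t,\sqrt\alpha\Big\}=\rho(\lambda)w(t).$$

Now (14) follows from theorem 1.

Let $\alpha=\rho(\lambda)^2$. For $t\le\lambda$, the first entry of $w$ and assumption 1 give $w(t)\chi(t)\le\chi(\lambda)$. For $t\ge\lambda$ the same inequality holds, because the third entry equals 1 and $\chi$ decreases. Thus $\|w(B)x^\dagger\|\le R\chi(\lambda)$. Since $\delta/\rho(\lambda_\delta)=R\chi(\lambda_\delta)$, we obtain (15). In the power case $\lambda_\delta=(R/\delta)^{1/(\mu+s)}$, which gives (8). □

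The third entry of $w$ is the contribution of the component $u$. It keeps $w$ bounded at high frequencies, and so replaces the upper link inequality.

If $A=\rho(B)$ and $\lambda_\delta$ is an eigenvalue of $B$ with unit eigenvector $e$, then both solutions $\pm R\chi(\lambda_\delta)e$ are compatible with $y_\delta=0$. In that case no method can guarantee an error below $R\chi(\lambda_\delta)$. In this sense (15) is optimal under its hypotheses, up to the factor $2\sqrt2$.

**Remark 2.** Estimate (14) contains [16, theorem 2]. That theorem assumes (5), $\alpha>1$ and

$$Bx^\dagger=\psi(C^*C)g,\qquad\|g\|\le R,\qquad C=(\alpha I+AA^*)^{-1/2}AB^{-1},$$

with $\psi$ increasing and $\sqrt t/\psi(t)$ non-decreasing. For small $\beta$, take $\rho(t)=t^{-s}$ and $\lambda=\beta^{-1/(2s+2)}$. Then

$$w(t)\le\frac t\lambda\min\{1,(t/\lambda)^{s+1}\}\le\frac t\lambda\sqrt{\frac{2\beta}{\beta+t^{-2s-2}}}.$$

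By (5), $\beta I+C^*C\le b^2(\beta I+B^{-2s-2})$. Hence (12) yields

$$\|w(B)x^\dagger\|\le\frac{b\sqrt{2\beta}}\lambda\,\|(\beta I+C^*C)^{-1/2}\psi(C^*C)g\|\le\frac{\sqrt2\,bR}\lambda\,\psi(\beta).$$

The error is therefore at most $2bR\beta^{\frac1{2s+2}}\psi(\beta)+\sqrt2\,\delta\beta^{-\frac s{2s+2}}$. This is the bound of [16] with explicit constants. The upper bound on $\alpha$ and the $\Delta_2$-condition on $\psi$ imposed there are not needed.

### 2.2. Error bound when the link condition is unknown

In theorem 2 the two parameters are coupled through $\rho$. The coupling can instead be read off from the operators. For $\alpha>0$ put

$$\beta(\alpha)=\min\Big\{\beta>0:\ A^*A+q_{\alpha,\beta}(B)\ge\frac\alpha2I\Big\}. \tag{16}$$

To see that the minimum exists, note that $q_{\alpha,\beta}(B)$ is increasing and norm continuous in $\beta$, and that the inequality holds for $\beta=\alpha/b_0^2$. It fails for small $\beta$, because $q_{\alpha,\beta}(B)\to0$ strongly as $\beta\to0$, while $\|Ax\|^2<\alpha/4$ for some unit vector $x$.

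We combine (16) with the balancing principle [10, 12]. Fix a function $L\ge1$ such that $L(\delta)\to\infty$ and $L(\delta)\sqrt\delta\to0$ as $\delta\to0$, for example $L(\delta)=1+\log(1/\delta)$. For the integers $j\ge0$ with $\alpha_j:=4^j\delta^2\le1$, define

$$\beta_j=\begin{cases}\infty,&\alpha_j\le\delta/L(\delta)^2,\\ \beta(\alpha_j),&\text{otherwise},\end{cases}\qquad x_j=x^\delta_{\alpha_j,\beta_j}.$$

With $\sigma(\alpha)=\delta\sqrt{2/\alpha}$, the selected approximation is

$$\hat x=x_J,\qquad J=\max\{j:\ \|x_j-x_i\|\le4\sigma(\alpha_i)\ \text{for all }i\le j\}. \tag{17}$$

Once $L$ is fixed, it depends only on $A$, $B$, $\delta$ and $y_\delta$.

**Theorem 3.** *The following statements hold uniformly in $\|\xi\|\le\delta$. In (ii)–(iv), $\delta$ is assumed to be below a threshold that depends only on $L$, $R$ and the functions $\rho,\chi$ or $\varphi$.*

*(i) For every $x^\dagger\in X$, we have $\hat x\to x^\dagger$ as $\delta\to0$.*

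*(ii) If (13) and assumption 1 hold, and $\chi/\rho$ is bounded or non-decreasing, then*

$$\|x^\dagger-\hat x\|\le30R\chi(\lambda_\delta).$$

*(iii) If (4) holds and $\alpha_\delta$ solves $R\varphi(\alpha)\sqrt\alpha=\delta$, then, without any link condition,*

$$\|x^\dagger-\hat x\|\le17\max\{R\varphi(\alpha_\delta),\,L(\delta)\sqrt\delta\}.$$

*(iv) If (4) holds and $A^*A$ commutes with $B^{-1}$, then $\|x^\dagger-\hat x\|\le36R\varphi(\alpha_\delta)$.*

**Proof.** Let $P_j,H_j$ be the operators belonging to $(\alpha_j,\beta_j)$. Put

$$d_j=\|H_j^{-1}P_jx^\dagger\|,\qquad S_\alpha=\sqrt\alpha\,(A^*A+\alpha I)^{-1/2}.$$

In both cases of the definition of $\beta_j$ we have $H_j\ge\frac12\alpha_jI$ and $H_j\ge A^*A$. A convex combination gives $H_j\ge\frac13(A^*A+\alpha_jI)$. By (11) and (12),

$$\|x^\dagger-x_j\|\le d_j+\sigma(\alpha_j),\qquad d_j\le\sqrt6\,\|S_{\alpha_j}\alpha_j^{-1}P_jx^\dagger\|. \tag{18}$$

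Suppose that $\alpha_*\in[\delta^2,1]$ is such that

$$d_j\le\sigma(\alpha_j)\quad\text{whenever }\alpha_j\le\alpha_*. \tag{19}$$

Let $k$ be the largest index with $\alpha_k\le\alpha_*$. For $i\le k$, (18) gives $\|x_k-x_i\|\le2\sigma(\alpha_k)+2\sigma(\alpha_i)\le4\sigma(\alpha_i)$. Hence $J\ge k$. Since $\alpha_k>\alpha_*/4$,

$$\|x^\dagger-\hat x\|\le\|x^\dagger-x_k\|+\|x_k-x_J\|\le6\sigma(\alpha_k)\le12\sigma(\alpha_*). \tag{20}$$

It remains to choose $\alpha_*$ in each case. All the choices below lie in $[\delta^2,1]$ for small $\delta$.

(i) The vectors $\alpha_j^{-1}P_jx^\dagger$ lie on the curve $\{(I+\tau B^{-2})^{-1}x^\dagger:\tau\ge0\}$. This curve is continuous and tends to zero as $\tau\to\infty$, so it is relatively compact. Since $A$ is injective, the contractions $S_\alpha$ tend to zero strongly as $\alpha\to0$, and hence uniformly on the curve. Given $\varepsilon\in(0,1)$, take $\alpha_*=2\delta^2/\varepsilon^2$, so that $\sigma(\alpha_*)=\varepsilon$. For small $\delta$, (18) implies (19), and the error is at most $12\varepsilon$.

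(ii) Write $\lambda=\lambda_\delta$ and take $\alpha_*=\rho(\lambda)^2/3$. Then $\sigma(\alpha_*)=\sqrt6R\chi(\lambda)$. By (12) and (13),

$$\|S_\alpha x\|\le\sqrt\alpha\,\|(\rho(B)^2+\alpha I)^{-1/2}x\|,\qquad x\in X. \tag{21}$$

Let $\alpha_j\le\alpha_*$, and suppose first that $\beta_j=\beta(\alpha_j)$. The value $\beta=\alpha_j/\lambda^2$ is admissible in (16). This follows from (13), because $\rho(t)^2\ge\alpha_j$ for $t\le\lambda$ and $q_{\alpha_j,\beta}(t)\ge\alpha_j/2$ for $t\ge\lambda$. Thus $\beta_j\le\alpha_j/\lambda^2$. From (9), (18) and (21),

$$d_j\le\sqrt6R\sup_{t\ge b_0}\ \chi(t)\min\Big\{1,\frac{t^2}{\lambda^2}\Big\}\min\Big\{1,\frac{\rho(\lambda)}{\rho(t)}\Big\}\le\sqrt6R\chi(\lambda)\le\sigma(\alpha_j).$$

Suppose now that $\beta_j=\infty$. Then (18) and (21) give

$$d_j\le\sqrt6R\sup_{t\ge b_0}\ \chi(t)\min\Big\{1,\frac{\sqrt{\alpha_j}}{\rho(t)}\Big\}.$$

If $\chi/\rho$ is non-decreasing, this is again at most $\sqrt6R\chi(\lambda)$. If $\chi/\rho\le M$, it is at most $\sqrt6RM\sqrt{\alpha_j}$. Since $\alpha_j\le\delta/L(\delta)^2$, the latter does not exceed $\sigma(\alpha_j)$ once $L(\delta)^2\ge\sqrt3RM$. So (19) holds, and (20) proves the claim, as $12\sqrt6<30$.

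(iii) Take $\alpha_*=\min\{\alpha_\delta,\delta/L(\delta)^2\}$. For $\alpha_j\le\alpha_*$ we have $\beta_j=\infty$. The monotonicity of $\varphi$ and of $t/\varphi(t)$ gives

$$d_j=\alpha_j\|(A^*A+\alpha_jI)^{-1}x^\dagger\|\le R\varphi(\alpha_j)\le\delta/\sqrt{\alpha_j}.$$

Now apply (20), noting that $12\sqrt2<17$.

(iv) The operators $A^*A$, $P_j$ and $H_j$ commute. From $P_j\le\alpha_jI$ and $H_j\ge\frac13(A^*A+\alpha_jI)$ we get, for $\alpha_j\le\alpha_\delta$,

$$d_j\le3\alpha_j\|(A^*A+\alpha_jI)^{-1}x^\dagger\|\le3R\varphi(\alpha_\delta).$$

Take $\alpha_*=2\alpha_\delta/9$. Then $\sigma(\alpha_*)=3R\varphi(\alpha_\delta)$, so (19) holds and (20) applies. □

**Remark 3.** For power functions the extra condition in (ii) is automatic. Thus (17) attains the order (8) for all $s>0$ and $0<\mu\le s+2$. With a logarithmic $L$, it also attains the TP order $\delta^{2p/(2p+1)}$ for $\varphi(t)=t^p$. This holds for $0<p<1/2$ whatever $B$ is, and for $0<p\le1$ in the commuting case. Section 3.3 shows that the barrier at $p=1/2$ cannot be avoided in general.

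### 2.3. Error bound for nonlinear equations

The penalty (10) is finite on all of $X$, so $x^\dagger$ itself can be inserted into the functional. The variational argument of [4] then extends to the oversmoothing range.

**Theorem 4.** *Let $\mathcal D\subset X$ be any set containing $x^\dagger$. Let $F:\mathcal D\to Y$ satisfy $\|F(x^\dagger)-y_\delta\|\le\delta$ and*

$$\|\rho(B)(x-x^\dagger)\|\le\|F(x)-F(x^\dagger)\|\qquad\text{for all }x\in\mathcal D. \tag{22}$$

*Replace $A$ by $F$ in (6), and let $(u,v)$ minimize the functional over $u+v\in\mathcal D$ up to an additive error $\delta^2$. Then $\|x^\dagger-(u+v)\|\le4E$, with $E$ as in theorem 1. In particular, with the parameters and smoothness assumptions of theorem 2, the error bounds (14), (15) and (8) hold with an additional factor of 4.*

**Proof.** Put $x=u+v$ and $e=x-x^\dagger$. Comparing with the optimal splitting of $x^\dagger$ and using (10), we have

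$$\|F(x)-y_\delta\|^2+\langle Px,x\rangle\le2\delta^2+\langle Px^\dagger,x^\dagger\rangle.$$

By (22), $\|F(x)-y_\delta\|^2\ge\frac12\|\rho(B)e\|^2-\delta^2$. With $f=G^{-1/2}Px^\dagger$, it follows that

$$\tfrac12\|G^{1/2}e\|^2\le3\delta^2-2\langle Px^\dagger,e\rangle\le3\delta^2+2\|f\|\,\|G^{1/2}e\|.$$

Hence $\|G^{1/2}e\|\le4\|f\|+\sqrt6\,\delta$ and $\|e\|\le4E$. The estimates of $E$ in theorem 2 do not involve $A$. □

For $\mu<1$ this is the order obtained for the single-penalty method by Hofmann and Mathé [8]. They also assume the reverse of (22), up to a constant, and that $x^\dagger$ is an interior point of the domain. Neither is needed here. On the other hand, we require (22) on all of $\mathcal D$, whereas they require it only on $\mathcal D\cap\mathcal D(B)$.

## 3. Examples

The examples in this section are orthogonal sums of small matrices and can be analysed in closed form. The letter $c$ stands for positive constants independent of $\alpha$, $\beta$, $\delta$ and the block index.

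### 3.1. A two-dimensional building block

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $0<\tau\le\eta\le1/2$ put

$$h=(\sqrt{1-\eta^2},\eta)^T,\qquad h_\perp=(-\eta,\sqrt{1-\eta^2})^T,$$

$$A_{\eta,\tau}=hh^T+\tau h_\perp h_\perp^T,\qquad B_{m,t}=\operatorname{diag}(m,t).$$

**Lemma 1.** *If $m^s\ge4\eta/\tau$ and $t^s=4/\tau$, then $A_{\eta,\tau}$ and $B_{m,t}$ satisfy (7). If, moreover, $\eta=\tau$ and $m^s=4$, they satisfy (5) with $b=12$.*

**Proof.** Omitting the indices, we have

$$\|B^{-s}A^{-1}\|\le\|B^{-s}h\|+\tau^{-1}\|B^{-s}h_\perp\|\le\tfrac14+\tau^{-1}(\eta m^{-s}+t^{-s})\le\tfrac34.$$

In the second case $\|Ae_1\|\le1$ and $\|Ae_2\|\le2\tau$. Hence $\|AB^s\|\le4\|Ae_1\|+4\tau^{-1}\|Ae_2\|\le12$. □

### 3.2. Illustration and comparison: single and additive penalties

For $\alpha,\beta\ge0$, not both zero, let $z^\delta_{\alpha,\beta}$ be the minimizer of (3). This family includes both single-penalty methods.

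**Theorem 5.** *Let $0<s<\mu<1$, and let $\nu$ lie in the non-empty interval*

$$\max\{s,\ \mu(s+1)-s\}<\nu<\mu.$$

*There are operators $A,B$ satisfying (7), with $A$ and $B^{-1}$ compact, a solution $x^\dagger\in\mathcal D(B^\mu)$, and data (2) such that, for all small $\delta$,*

$$\inf_{\alpha,\beta}\|x^\dagger-z^\delta_{\alpha,\beta}\|\ge c\,\delta^{\frac\nu{\nu+s}},\qquad\text{whereas}\qquad\|x^\dagger-\hat x\|=O\big(\delta^{\frac\mu{\mu+s}}\big).$$

**Proof.** For $k\ge1$ put

$$\tau_k=2^{-k},\qquad t_k=(4/\tau_k)^{1/s},\qquad\lambda_k=kt_k,\qquad m_{k,1}=4^{1/s},\qquad m_{k,2}=t_k^{s+1}.$$

Note that $1<\lambda_{k+1}/\lambda_k\le2^{1+1/s}$. Let $X=Y$ be the orthogonal sum of the following blocks.

| Block | Space | $A$ | $B$ | Component of $x^\dagger$ |
|---|---|---|---|---|
| $0$ | $\mathbb R$ | $1$ | $1$ | $1$ |
| $(k,i)$, $i=1,2$ | $\mathbb R^2$ | $k^{-s}A_{\tau_k,\tau_k}$ | $kB_{m_{k,i},t_k}$ | $k^{-1-\mu}m_{k,i}^{-\mu}e_1$ |
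| $(k,3)$ | $\mathbb R$ | $\lambda_k^{-s}$ | $\lambda_k$ | $0$ |

The operators $A$ and $B^{-1}$ are compact, (7) holds by lemma 1, and $\|B^\mu x^\dagger\|^2=1+2\sum_kk^{-2}$ is finite. The bound for $\hat x$ follows from theorem 3(ii).

For small $\delta$ choose $l$ with $\lambda_l\le\delta^{-1/(\nu+s)}<\lambda_{l+1}$. Let $\xi$ equal $\delta$ in the block $(l,3)$ and zero elsewhere. Given $\alpha,\beta$, define $\lambda$ by

$$\lambda^{-2s}=\max\{\alpha,\beta^{s/(s+1)}\}.$$

Then $\alpha\le\lambda^{-2s}$ and $\beta\le\lambda^{-2s-2}$, with equality in at least one of the two. The minimization of (3) decouples over the blocks, so it suffices to find one block with a large error.

If $\lambda>\lambda_l$, the error in the block $(l,3)$ is

$$\frac{\delta\lambda_l^{-s}}{\lambda_l^{-2s}+\alpha+\beta\lambda_l^2}\ge\frac13\delta\lambda_l^s\ge c\,\delta^{\frac\nu{\nu+s}}.$$

If $\lambda<\lambda_1$, the error in the block $0$ is $(\alpha+\beta)/(1+\alpha+\beta)\ge c$.

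In the remaining case, choose $k\le l$ with $\lambda_k\le\lambda<\lambda_{k+1}$ and write $\tau=\tau_k$. The blocks $(k,1)$ and $(k,2)$ carry no noise. The error in the block $(k,i)$ is therefore

$$(A_{\tau,\tau}^2+D)^{-1}D\,k^{-1-\mu}m_{k,i}^{-\mu}e_1,\qquad D=\operatorname{diag}(p_1,p_2),$$

where

$$p_1=k^{2s}(\alpha+\beta k^2m_{k,i}^2),\qquad p_2=k^{2s}(\alpha+\beta\lambda_k^2)\le2t_k^{-2s}\le\tau^2.$$

The diagonal entries of $A_{\tau,\tau}^2$ are at most $1$ and $2\tau^2$, so $\det(A_{\tau,\tau}^2+D)\le3\tau^2(1+p_1)$. The off-diagonal entry is $\tau(1-\tau^2)^{3/2}\ge\tau/2$. By Cramer's rule, the second coordinate of the error has modulus at least

$$\frac{p_1}{1+p_1}\cdot\frac{k^{-1-\mu}m_{k,i}^{-\mu}}{6\tau}. \tag{23}$$

If $\alpha=\lambda^{-2s}$, take $i=1$. Then $p_1\ge k^{2s}\lambda_{k+1}^{-2s}\ge ct_k^{-2s}$, and (23) is at least $ck^{-1-\mu}t_k^{-s}$.

If $\beta=\lambda^{-2s-2}$, take $i=2$. Then $p_1\ge(\lambda_k/\lambda)^{2s+2}\ge c$, and (23) is at least $ck^{-1-\mu}t_k^{s-\mu(s+1)}$.

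Since $t_k$ grows geometrically, the choice of $\nu$ makes both lower bounds at least $ct_k^{-\nu}$. Finally, $t_k^{-\nu}\ge\lambda_l^{-\nu}\ge\delta^{\nu/(\nu+s)}$. □

For instance, take $s=1/3$ and $\mu=1/2$. The MP approximation then has the error $O(\delta^{3/5})$. On the same data, no choice of parameters in (3) achieves $O(\delta^\kappa)$ with any $\kappa>1/2$, even if the choice is made with knowledge of $x^\dagger$.

### 3.3. Illustration and comparison: limits of the compensatory property

For an arbitrary family of maps $T_\delta:Y\to X$ and a set $M\subset X$, put

$$e_\delta(M)=\sup\{\|T_\delta(Ax+\xi)-x\|:\ x\in M,\ \|\xi\|\le\delta\}.$$

We compare these errors on the sets

$$U_p=\{(A^*A)^pg:\|g\|\le1\},\qquad V_\mu(R)=\{x\in\mathcal D(B^\mu):\|B^\mu x\|\le R\}.$$

The argument is a deterministic version of the between-class modulus of continuity of Cai and Low [3].

**Theorem 6.** *Let $s>0$.*

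*(i) There are operators $A,B$ satisfying (5) with $b=12$ such that, for every family $T_\delta$, all $p,\mu>0$ and all $\delta\in(0,1)$,*

$$e_\delta(U_p)+e_\delta(V_\mu(4^{\mu/s}))\ge\tfrac12\sqrt\delta.$$

*(ii) There are operators $A,B$ satisfying (7) with the following property. If, for some $\mu>0$, a family $T_\delta$ satisfies $e_\delta(V_\mu(R))=o(\sqrt\delta)$ for every $R$, then $e_\delta(U_p)/\sqrt\delta\to\infty$ as $\delta\to0$ for every $p>0$.*

**Proof.** For integers $k,K\ge1$, consider the block of section 3.1 with

$$\eta=2^{-k},\qquad\tau=\eta/K,\qquad m^s=4K,\qquad t^s=4/\tau.$$

For (i) take the orthogonal sum over all $k$ with $K=1$. For (ii) take the sum over all $k$ and $K$. In both cases $A$ is injective with non-closed range, and the link conditions follow from lemma 1.

In the block $(k,K)$, put $x'=\sqrt{1-\eta^2}\,h$ and $x''=e_1$. Since $A^*Ah=h$, we have $x'\in U_p$ for every $p$. Moreover, $x''\in V_\mu((4K)^{\mu/s})$ and $x'-x''=\eta h_\perp$. Thus

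$$\|x'-x''\|=\eta,\qquad\|A(x'-x'')\|=\eta^2/K.$$

For $\delta<1/K$, choose $k$ with $\frac12\sqrt{K\delta}<2^{-k}\le\sqrt{K\delta}$. The datum $Ax'$ is then admissible for both $x'$ and $x''$. By the triangle inequality,

$$e_\delta(U_p)+e_\delta\big(V_\mu((4K)^{\mu/s})\big)\ge\tfrac12\sqrt{K\delta}.$$

With $K=1$ this is (i). Under the hypothesis of (ii), it gives $\liminf_{\delta\to0}e_\delta(U_p)/\sqrt\delta\ge\sqrt K/2$ for every $K$. □

With their respective a priori parameters, the two theorems of [16] give the orders $\delta^{2/3}$ on $U_1$ and $\delta^{(s+2)/(2s+2)}$ on $V_{s+2}(R)$. Both are $o(\sqrt\delta)$. By part (i), no parameter choice, and indeed no method, attains both for every pair satisfying (5). Part (ii) shows that, for any method with the rates of theorem 3(ii), the factor $L(\delta)$ in theorem 3(iii) cannot in general be replaced by a constant.

**Remark 4.** The operators $A$ and $B^{-1}$ in theorem 6 are not compact. In part (i) they become compact, and (5) is preserved, if the $k$th blocks of $A$ and $B$ are multiplied by $k^{-s}$ and $k$, respectively. Multiplying $x'$ and $x''$ by $k^{-r}$, where $r=\max\{\mu,2ps\}$, then gives the lower bound $c\sqrt\delta\,(\log(1/\delta))^{-r}$ for small $\delta$.

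The rule (17) needs the noise level. Our results do not cover the heuristic quasi-optimality criterion used in the experiments of [16].
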